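# When Strategic Users Learn Too: The Statistical Price of the User's Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategic users who want accurate predictions can fit their reported features to their own past experiences. Such users are learners, and each has a loss function. We ask how that loss affects the amount of data the *system* needs. For the personalized-previous-experiences model of Levanon and Rosenfeld, we show that the answer is governed by the modulus of continuity of the loss's derivative. Learning at score margin γ takes on the order of γ⁻² samples with square-loss or logistic users, and γ⁻⁴ with hinge users. These rates are tight, and hold in every dimension and for every history length. The *strategic* margin obeys a different law: it gives dimension-free guarantees if and only if the user's loss is differentiable. For users who minimize the 0/1 loss, neither margin helps. With ℓ item features, d user features and long histories of length n, the VC dimension is Θ(ℓd² log(n/d)), and this order is attained at constant margin.

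## 1. Introduction

People who receive predictions can often change the inputs on which those predictions are based. Strategic classification (Brückner & Scheffer, 2011; Hardt et al., 2016) studies how to learn when they do. In most of this literature, users want one particular label. A user of a recommender, however, wants the predictions to be right, and will edit her profile until they agree with what she knows about her own taste.

Levanon & Rosenfeld (2022) model this as *personalized previous experiences* (PPE). The system publishes a bilinear classifier, and each user reports the features that best fit her private history of rated items. In their experiments, users solve this problem with a square, hinge or logistic proxy.

The choice of proxy looks like the user's own affair. For the system's own training, standard Lipschitz proxies all give the same margin bounds up to constants. But the user's loss sits inside the response mapping, so it determines which functions the system is learning. This raises our question: **how many users must the system sample, as a function of the loss that users minimize?**

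We answer it for both margins considered by Levanon and Rosenfeld. The *score margin*, which underlies their "naïve" hinge, is the score of the modified input. The *strategic margin*, which underlies their generalized strategic hinge (gs-hinge), measures how far the true features must move to change the final prediction. For a fixed, sufficiently large norm bound and a small margin γ, the number of instances that can be shattered has the following order.

| User's loss | Score margin | Strategic margin |
|---|---|---|
| Square, logistic, exponential | $\gamma^{-2}$ | $\gamma^{-2}$ |
| Derivative has Hölder exponent exactly $\beta$ | $\gamma^{-4/(1+\beta)}$ | $\gamma^{-2/\beta}$ |
| Hinge, or another loss with a kink | $\gamma^{-4}$ | unbounded |
| 0/1 (for $\ell\ge d\ge 8$, $n\ge16d$) | $\ell d^2\log(n/d)$ | $\ell d^2\log(n/d)$ |

The first three rows are suprema over all dimensions and history lengths, and follow from one pair of theorems. Up to logarithmic factors, each entry divided by ε is the number of samples needed for error ε on data that is separable with that margin.

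We begin with hinge users, for whom two past experiences already show the effect. We then treat general convex losses, and finally exact best responses.

### 1.1 Related work

Zhang & Conitzer (2021) and Sundaram et al. (2021) extend VC theory to strategic inputs. Later work covers manipulation graphs (Cohen et al., 2024) and classes definable over the reals (Filmus et al., 2026). These results concern users who seek a given label, and do not exploit margins.

The closest result is Theorem 1 of Levanon & Rosenfeld (2022), a dimension-free gs-hinge bound stated for a framework that includes PPE. Rosenfeld & Rosenfeld (2024) correct and extend its special case for norm costs and users with a preferred label. We show that the general claim fails in PPE, and determine what holds in its place.

PPE is also a form of meta-learning, with users as tasks. Norm-based bounds for learning a linear representation (Maurer, 2009; Denevi et al., 2018) use independence within each task and include terms that decay with the task's sample size. Our upper bounds need neither. Aliakbarpour et al. (2024) obtain dimension-dependent bounds for tasks with few samples by counting sign patterns, as we do in Section 5. Our hinge lower bound also applies to linear representations trained through an SVM head, the head used by Lee et al. (2019).

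Several of our tools are borrowed. Kernel machines are known to be Lipschitz-stable in the kernel for smooth losses, and Hölder-stable for the hinge (Cortes et al., 2010; Christmann et al., 2018; Köhler & Christmann, 2022). Our stability lemma refines this idea, and our lower bounds show that the lost stability is paid for in samples. We also use Gaussian perturbations as in Langford & Shawe-Taylor (2002), the Gaussian shift argument behind the dual Sudakov inequality (Ledoux & Talagrand, 1991), and bit extraction (Bartlett et al., 1998).

## 2. Users Who Learn

### 2.1 Personalized previous experiences

A user has features $x\in\mathbb R^d$ and a history $z=\{(a_j,y_j)\}_{j=1}^n$ of items $a_j\in\mathbb R^\ell$ with labels $y_j\in\{\pm1\}$. Write $b_j=y_ja_j$. An *instance* $\xi=(x,z,a)$ adds a query item $a$, whose label $y$ is to be predicted. We assume $\|x\|,\|a\|,\|a_j\|\le1$.

The system observes $m$ independent pairs $(\xi,y)$ from an arbitrary distribution. It publishes a matrix in $\mathcal W_B=\{W\in\mathbb R^{\ell\times d}:\|W\|_F\le B\}$. A user with loss $\phi$ then reports

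$$
\Delta_W(x,z)=\operatorname*{argmin}_{x'\in\mathbb R^d}\ \frac1n\sum_{j=1}^n\phi(b_j^\top Wx')+\frac12\|x'-x\|^2. \tag{1}
$$

The score and the prediction are

$$
f_W(\xi)=a^\top W\Delta_W(x,z),\qquad h_W(\xi)=\operatorname{sign}f_W(\xi),
$$

with $\operatorname{sign}0=1$. The error is $\mathcal L_{0/1}(W)=\Pr[h_W(\xi)\ne y]$.

For convex $\phi$, a point $x'$ equals $\Delta_W(x,z)$ exactly when there are $\alpha_j$ with

$$
x'=x+W^\top g,\qquad g=\frac1n\sum_j\alpha_jb_j,\qquad -\alpha_j\in\partial\phi(b_j^\top Wx'). \tag{2}
$$

### 2.2 Two margins

Following Levanon and Rosenfeld, the strategic distance is

$$
d_W(\xi)=\inf\{\|\tilde x-x\|:\ \tilde x\in\mathbb R^d,\ h_W(\tilde x,z,a)\ne h_W(x,z,a)\}.
$$

Set $s_W(\xi)=h_W(\xi)\,d_W(\xi)\,\|W^\top a\|$, with $s_W(\xi)=0$ if $W^\top a=0$. The **score margin** is $yf_W$ and the **strategic margin** is $ys_W$. The gs-hinge for PPE is $\max\{0,1-ys_W\}$.

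For convex $\phi$, the response is a proximal map, so it is 1-Lipschitz in $x$. Hence

$$
|f_W|\le|s_W|. \tag{3}
$$

**Definition 1.** Let $\mu\in\{f,s\}$. Instances $\xi_1,\dots,\xi_m$ are *$\mu$-shattered at margin $\gamma$* if for every $\sigma\in\{\pm1\}^m$, some $W\in\mathcal W_B$ satisfies $\sigma_i\mu_W(\xi_i)\ge\gamma$ for all $i$. Let $D_\mu(\gamma,B)$ be the supremum of such $m$ over all $\ell,d,n$.

If $D\ge2$ instances are shattered, then every learner needs $\Omega(D/\varepsilon)$ samples to reach error $\varepsilon\le1/8$ with probability $0.99$, on some distribution that is separable with margin $\gamma$ (Ehrenfeucht et al., 1989).

## 3. The Case of Hinge Users

Let $\phi(t)=\max\{0,1-t\}$. A hinge user can have two nearly parallel support vectors. Her response lies where their margin lines cross, and a tiny change in $W$ moves this crossing a long way.

**Proposition 1.** *Let $d=n=2$, $B\ge8$, $0<\eta\le1/10$ and $0<\tau\le\eta^2/4$. With hinge users, there are $\lfloor B^2/(8\tau^2)\rfloor$ instances that are $f$-shattered at margin $B\tau/(4\eta)$ and $s$-shattered at margin $B\eta/32$.*

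Proof in Appendix A.1. Two choices of $\tau$ are of interest.

**The score margin is expensive.** Take $\tau=\eta^2/4$. Matrix entries of order $\eta^2$ then move responses by order $\eta$. This shatters order $B^6/\gamma^4$ instances at margin $\gamma=B\eta/16$, whereas the non-strategic rate is $B^2/\gamma^2$.

**The strategic margin gives no guarantee.** Take $\eta=1/10$ and $B=320$, and let $\tau\to0$. Arbitrarily many instances are now shattered with zero gs-hinge loss. Label them at random and sample them uniformly. For any fixed sample size, every learner has expected error arbitrarily close to $1/2$.

Thus no dimension-free gs-hinge bound holds in PPE, and Theorem 1 of Levanon & Rosenfeld (2022) cannot cover it. Their proof absorbs the predicted sign into the Rademacher variables, although that sign depends on the classifier. In our example, the kink holds the response fixed as $x$ varies. The prediction is therefore robust to changes in $x$, while remaining arbitrarily sensitive to changes in $W$.

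## 4. Convex Users: Matching Bounds

**Definition 2.** A loss $\phi:\mathbb R\to[0,\infty)$ is *regular* if it is convex, Lipschitz and non-constant, and has a Lipschitz derivative outside some bounded interval. Its *modulus* is

$$
\omega(\delta)=\sup\{|q-q'|:\ q\in\partial\phi(t),\ q'\in\partial\phi(t'),\ |t-t'|\le\delta\}.
$$

For $\delta\le1$, the logistic loss has $\omega(\delta)\asymp\delta$ and the hinge has $\omega(\delta)=1$. The loss with derivative $-\min\{1,(1-t)_+^\beta\}$ has $\omega(\delta)=\delta^\beta$, for $0<\beta\le1$.

Constants $c,C,B_0$, and those hidden by $\lesssim$, depend only on $\phi$ unless stated otherwise.

### 4.1 Generalization bounds

**Theorem 1.** *Let $\phi$ be regular, $B\ge1$ and $0<\delta\le1$. Put*

$$
\gamma_f=C\big(B\sqrt{\delta\,\omega(\delta)}+B^2\delta\big),\qquad \gamma_s=CB^4\omega(\delta).
$$

*For each $\mu\in\{f,s\}$, we have $D_\mu(\gamma_\mu,B)\le CB^2/\delta^2$. Moreover, for any $\ell,d,n$, any distribution and $m\ge8$, with probability at least $1-\zeta$ every $W\in\mathcal W_B$ satisfies*

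$$
\mathcal L_{0/1}(W)\le\hat{\mathcal L}(W)+C\sqrt{\hat{\mathcal L}(W)R}+CR,\qquad R=\frac{B^2\delta^{-2}\ln m+\ln(1/\zeta)}m,
$$

*where $\hat{\mathcal L}(W)$ is the fraction of the sample with $y\mu_W(\xi)<\gamma_\mu$.*

The proof (Appendices A.2 and A.3) perturbs the parameters by Gaussian noise. Noise added directly to $W$ would grow with $d$. We therefore keep the large singular directions as a factor, and perturb the remaining directions through their Gram matrix.

### 4.2 Tightness

**Theorem 2.** *For every regular $\phi$, every $B\ge B_0$ and $0<\delta\le1$,*

$$
D_f\big(cB\sqrt{\delta\,\omega(\delta)},\,B\big)\ge\frac{cB^2}{\delta^2},\qquad
D_s\big(cB\,\omega(\delta),\,B\big)\ge\frac{cB^2}{\delta^2}.
$$

*It suffices to take $d=3$ and a history length that depends only on $\phi$.*

Proof in Appendix A.4. For fixed $B$, the two theorems match for every regular loss, up to constant factors in the margin and in the bound. In both cases the complexity is $\delta^{-2}$. The score margin sets $\delta$ through $\delta\,\omega(\delta)\asymp\gamma^2$, and the strategic margin sets it through $\omega(\delta)\asymp\gamma$.

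**Corollary 1.** *Let $B$ be sufficiently large. In (a)–(c), let $\phi$ be regular.*

*(a) If $\phi$ is not differentiable, then $D_f(\gamma,B)=\Theta(B^6/\gamma^4)$, uniformly in $B$ and $0<\gamma\le1$, and $D_s(cB,B)=\infty$.*

*(b) $D_s(\gamma,B)$ is finite for all $\gamma>0$ if and only if $\phi$ is differentiable.*

*(c) If $\omega(\delta)\asymp\delta^\beta$ with $0<\beta\le1$, then $D_f=\Theta(\gamma^{-4/(1+\beta)})$ and $D_s=\Theta(\gamma^{-2/\beta})$, for fixed $B$ as $\gamma\to0$.*

*(d) For the square loss $(1-t)^2$ and the exponential loss $e^{-t}$, both are $\Theta(\gamma^{-2})$, for fixed $B$ as $\gamma\to0$.*

Proof in Appendix A.5. Smooth users restore the classical dependence on $\gamma$, though not on $B$. For logistic users, Theorem 2 gives $D_s(1,B)\ge D_f(1,B)\gtrsim B^4$.

## 5. Exact Best Responses

PPE was originally defined with users who count their mistakes. We take $\phi(t)=\mathbb 1\{t<0\}$, so that a minimizer of (1) exists, and break ties lexicographically.

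**Theorem 3.** *Let $\ell\ge d\ge8$ and $n\ge16d$. With 0/1 users, the class $\{h_W:W\in\mathbb R^{\ell\times d}\}$ has VC dimension*

$$
\Theta\big(\ell d^2\log(n/d)\big).
$$

*For each $\mu\in\{f,s\}$ and each $B>0$, a set of this order is $\mu$-shattered by $\mathcal W_B$ at margin $B/16$. All constants are absolute.*

Proof in Appendix A.6. Without responses, the VC dimension is $\ell d$. The extra factor arises because a history can pose an integer program, whose solution reads order $d\log(n/d)$ bits from one entry of $W$. In particular, the complexity grows without bound with the history length, even when the dimensions, norm and margin are fixed.

## 6. Conclusions

When users learn, their loss is part of the system's hypothesis class. A kink in that loss squares the dependence on the score margin and removes any dimension-free guarantee from the strategic margin. A system that supplies its users with a fitting tool therefore has a statistical reason to make its loss smooth.

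Our lower bounds are worst-case over joint distributions of histories and queries, and Theorem 3 uses high-precision entries. Long histories drawn independently from the query distribution may allow better rates. We have also left open the exact dependence on $B$ for smooth losses and for the strategic margin.

## A. Proofs

### A.1 Proposition 1

Let $m=\lfloor B^2/(8\tau^2)\rfloor$. Given $\sigma\in\{\pm1\}^m$, let $W$ have rows $(4,0)$, $(0,B/2)$, and $(2\tau\sigma_i,0)$ for $i\le m$. Then $\|W\|_F^2\le16+B^2/4+B^2/2\le B^2$.

Instance $i$ has $x=0$, query $a=\mathbf e_2$, and the two positively labeled items

$$
b_\pm=\tfrac12\mathbf e_1\pm\big(\tfrac{2\eta}B\mathbf e_2-\tfrac12\mathbf e_{2+i}\big). \tag{4}
$$

Their images are $p_\pm=W^\top b_\pm=(2\mp\sigma_i\tau,\ \pm\eta)$. The point $x^*=\big(\frac12,\frac{\sigma_i\tau}{2\eta}\big)$ satisfies $p_\pm^\top x^*=1$. By (2), it is the response to any $\tilde x$ for which

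$$
x^*-\tilde x=\tfrac12(\alpha_+p_++\alpha_-p_-)\quad\text{with }\alpha_\pm\in[0,1].
$$

Write $\alpha_\pm=\bar\alpha\pm\hat\alpha$. The right side is then $(2\bar\alpha-\sigma_i\tau\hat\alpha,\ \eta\hat\alpha)$. For $\|\tilde x\|\le\eta/16$, the solution has

$$
|\hat\alpha|\le\frac{\tau}{2\eta^2}+\frac1{16}\le\frac3{16},\qquad \Big|\bar\alpha-\frac14\Big|<0.01.
$$

So $\alpha_\pm\in[0,1]$, and the response is $x^*$ throughout this ball. Since $W^\top a=(0,B/2)$, we get $\sigma_if_W=B\tau/(4\eta)$ and $\sigma_is_W\ge B\eta/32$. ∎

### A.2 A stability lemma

Let $\phi$ be regular, with Lipschitz constant $L\ge1$. Subdividing an interval gives

$$
\omega(t)\le(1+t/\delta)\,\omega(\delta)\qquad(t\ge0,\ \delta>0). \tag{5}
$$

Since $\phi$ is not affine, $\omega(1)>0$, and so $\delta\lesssim\omega(\delta)\lesssim1$ for $\delta\le1$. Comparing the response with $x'=0$ in (1) gives, for $\|x\|\le1$,

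$$
\|\Delta_W(x,z)-x\|^2\le2\phi(0)+1. \tag{6}
$$

**Lifting the parameters.** Let $k=\min\{d,\lfloor B^2\rfloor\}$. For $W\in\mathcal W_B$, let the columns of $Q\in\mathbb R^{d\times k}$ be top right singular vectors of $W$, chosen measurably. Define

$$
U=WQ,\qquad N=WW^\top-UU^\top,\qquad\theta(W)=(W,U,N).
$$

Then $0\preceq N\preceq I$, because either $N=0$ or its top eigenvalue is at most $B^2/(k+1)\le1$. Hence $\|N\|_F^2\le\operatorname{tr}N$, and the Euclidean norm of the triple satisfies $\|\theta(W)\|^2\le2B^2$.

Fix $\xi$ and put $u=Q^\top(\Delta_W(x,z)-x)$. By (2) and (6), $u=U^\top g$ and $\|u\|\lesssim1$. Let $b,b'$ be independent, each equal to $a$ with probability $1/2$ and to each $b_j$ with probability $1/(2n)$. For a triple $E=(E_1,E_2,E_3)$ of the same shape as $\theta(W)$, define

$$
\nu_{W,\xi}(E)^2=\mathbb E_{b,b'}\Big[(b^\top E_1x)^2+(b^\top E_2u)^2+(b^\top E_3b')^2+B^{-2}\|E_2^\top b\|^2\Big].
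$$

We say that a triple $\tilde\theta$ *represents $W$ at $\xi$* if $\nu_{W,\xi}(\tilde\theta-\theta(W))\le\delta$.

Suppose $E$ has independent $\mathcal N(0,\rho^2)$ entries. Then $\mathbb E\nu^2\le(3+\|u\|^2)\rho^2\lesssim\rho^2$. Also, $\nu^2$ is a nonnegative combination of squared standard Gaussians, so Jensen's inequality gives $\mathbb E\exp(c\nu^2/\rho^2)\le\sqrt2$. Therefore

$$
\Pr[\theta(W)+E\text{ does not represent }W\text{ at }\xi]\le\sqrt2\,e^{-c\delta^2/\rho^2}. \tag{7}
$$

**Lemma 1.** *Suppose one triple represents both $W$ and $V\in\mathcal W_B$ at $\xi$, and $h_W(\xi)\ne h_V(\xi)$. Then $|f_W(\xi)|<\gamma_f$ and $|s_W(\xi)|<\gamma_s$.*

*Proof.* Write the triple as $(\tilde W,\tilde U,\tilde N)=\theta(W)+E$, and put $\tilde M=\tilde U\tilde U^\top+\tilde N$.

**Score margin.** By Kakutani's theorem, there is $\tilde\alpha\in[-L,L]^n$ with

$$
-\tilde\alpha_j\in\partial\phi(b_j^\top\tilde v),\qquad\text{where }\tilde v=\tilde Wx+\tilde M\tilde g,\quad\tilde g=\frac1n\sum_j\tilde\alpha_jb_j.
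$$

This does not require $\tilde M$ to be positive semidefinite, and the choice depends only on the triple and $\xi$.

Let $\alpha,g$ satisfy (2) for $W$, and let $v=W\Delta_W(x,z)=Wx+Uu+Ng$. Put $r=\tilde g-g$ and $w=\tilde U^\top\tilde g-u$. Expanding,

$$
\tilde v-v=\tilde Uw+Nr+e,\qquad e=E_1x+E_2u+E_3\tilde g,\qquad\tilde U^\top r=w-E_2^\top g. \tag{8}
$$

Since $\nu\le\delta$ and $|\alpha_j|,|\tilde\alpha_j|\le L$, we have $\mathbb E_b(b^\top e)^2\lesssim\delta^2$ and $\|E_2^\top g\|\lesssim B\delta$.

Let $e_j=b_j^\top e$ and $t_j=b_j^\top(\tilde v-v)$. Monotonicity of $\partial\phi$ gives

$$
(\tilde\alpha_j-\alpha_j)(t_j-e_j)\le|\tilde\alpha_j-\alpha_j|\,(|e_j|-|t_j|)\le|e_j|\,\omega(|e_j|).
$$

For the last step, the middle term is nonpositive unless $|t_j|<|e_j|$, and in that case $|\tilde\alpha_j-\alpha_j|\le\omega(|e_j|)$. Average over $j$, and use (8) and (5):

$$
\|w\|^2-w^\top E_2^\top g+r^\top Nr=r^\top(\tilde v-v-e)\le\frac{\omega(\delta)}n\sum_j\Big(|e_j|+\frac{e_j^2}\delta\Big)\lesssim\delta\,\omega(\delta).
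$$

Hence $\|w\|^2+r^\top Nr\lesssim\delta\omega(\delta)+B^2\delta^2$. We also have $\|\tilde U^\top a\|\lesssim B$, $|a^\top Nr|\le\sqrt{r^\top Nr}$ and $|a^\top e|\lesssim\delta$. So (8) gives

$$
|a^\top\tilde v-f_W(\xi)|\lesssim B\sqrt{\delta\omega(\delta)}+B^2\delta.
$$

The same holds for $V$, with the same $\tilde v$. The predictions differ, so $|f_W|\le|f_W-f_V|<\gamma_f$.

**Strategic margin.** We may assume $\lambda=\|W^\top a\|>0$. Note that $\lambda\le B$. From

$$
\tilde M-WW^\top=UE_2^\top+E_2U^\top+E_2E_2^\top+E_3
$$

we get $\mathbb E_{b,b'}|b^\top(\tilde M-WW^\top)b'|\le4B^2\delta$. Also $\mathbb E_b|b^\top(\tilde W-W)x|\le\delta$. Both bounds hold for $V$ as well.

Let $g_V$ satisfy (2) for $V$, and put $\hat x=x+W^\top g_V$. By the triangle inequality, the vector

$$
\hat e=W\hat x-V\Delta_V(x,z)=(W-V)x+(WW^\top-VV^\top)g_V
$$

satisfies $\mathbb E_b|b^\top\hat e|\lesssim B^2\delta$. Define

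$$
x''=\hat x-h_W(\xi)\,\frac{|a^\top\hat e|+\delta}{\lambda^2}\,W^\top a.
$$

Since $h_W(\xi)f_V(\xi)\le0$, we have $h_W(\xi)\,a^\top Wx''<0$. Moreover, $\|x''-\hat x\|\lesssim B^2\delta/\lambda$.

Choose $-\alpha_j''\in\partial\phi(b_j^\top Wx'')$ and let $g''=\frac1n\sum_j\alpha''_jb_j$. By (2), $x''$ is the response under $W$ to $\tilde x=x''-W^\top g''$. So the prediction at $\tilde x$ differs from that at $x$. By (5),

$$
\|g''-g_V\|\le\frac1n\sum_j\omega\big(|b_j^\top\hat e|+B\|x''-\hat x\|\big)\lesssim\frac{B^3\omega(\delta)}\lambda.
$$

Finally, $\tilde x-x=(x''-\hat x)+W^\top(g_V-g'')$, and therefore

$$
|s_W(\xi)|\le\lambda\|\tilde x-x\|\lesssim B^2\delta+B^4\omega(\delta)\lesssim B^4\omega(\delta).\qquad∎
$$

### A.3 Theorem 1

Let $P=\mathcal N(0,\rho^2I)$ and $P_W=\mathcal N(\theta(W),\rho^2I)$.

**Shattering.** Suppose $m$ instances are $\mu$-shattered at margin $\gamma_\mu$ by matrices $W_\sigma$. Take $\rho=c\delta$, so that the probability in (7) is at most $1/32$. Let $G_\sigma$ be the set of triples that represent $W_\sigma$ at all but at most $m/16$ of the instances. Markov's inequality gives $P_{W_\sigma}(G_\sigma)\ge1/2$. By Cauchy–Schwarz,

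$$
\frac14\le P(G_\sigma)\,\mathbb E_P\Big(\frac{dP_{W_\sigma}}{dP}\Big)^2\le P(G_\sigma)\,e^{2B^2/\rho^2}.
$$

By Lemma 1, $G_\sigma$ and $G_{\sigma'}$ are disjoint when $\sigma,\sigma'$ differ in more than $m/8$ places. A Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of the cube. So a greedy choice gives at least $e^{m/8}$ disjoint sets $G_\sigma$. Thus $e^{m/8}\le4e^{2B^2/\rho^2}$, and $m\lesssim B^2/\delta^2$.

**Generalization.** Take $\rho=c\delta/\sqrt{\ln m}$, so that the probability in (7) is at most $1/m$. Give a triple loss 1 on $(\xi,y)$ if it represents at $\xi$ some $V\in\mathcal W_B$ with $h_V(\xi)\ne y$, and loss 0 otherwise. This event is analytic, hence universally measurable. Let $A$ and $\hat A$ be the population and empirical means of this loss under $P_W$.

If $W$ errs on $(\xi,y)$, every triple representing $W$ at $\xi$ has loss 1. If $y\mu_W(\xi)\ge\gamma_\mu$, every such triple has loss 0, by Lemma 1. Therefore

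$$
\mathcal L_{0/1}(W)\le A+1/m,\qquad\hat A\le\hat{\mathcal L}(W)+1/m.
$$

The PAC-Bayes theorem (Maurer, 2004) states that for $m\ge8$, with probability at least $1-\zeta$, all posteriors simultaneously satisfy

$$
\mathrm{kl}(\hat A\,\|\,A)\le R':=\frac{\mathrm{KL}(P_W\|P)+\ln(2\sqrt m/\zeta)}m,
$$

where $\mathrm{kl}$ is the binary relative entropy. This implies $A\le\hat A+\sqrt{2\hat AR'}+2R'$. Since $\mathrm{KL}(P_W\|P)\le B^2/\rho^2$, we have $R'\lesssim R$. Also $1/m\le R$, and the bound follows. ∎

### A.4 Theorem 2

Choose $T\ge2$ so that $\phi$ is not affine on $[1-T,T-1]$ and has a Lipschitz derivative outside this interval. For every $\delta\le1$, there is an interval $I=[t_0,t_0+\delta]\subseteq[-T,T]$ with

$$
\omega_0:=\phi'_+(t_0+\delta)-\phi'_-(t_0)\asymp\omega(\delta).
$$

Indeed, by pigeonhole some such interval has variation $\gtrsim\delta$. Any interval of length $\delta$ not contained in $[-T,T]$ has variation $\lesssim\delta$.

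**Construction.** Set

$$
\kappa=4T,\qquad B_0=4\kappa,\qquad\tau=8\delta,\qquad n=\lceil32L\kappa\rceil,\qquad m=\lfloor B^2/(8\tau^2)\rfloor.
$$

Since $\tau\le\kappa\le B/4$, we have $m\gtrsim B^2/\delta^2$. Let $W$ have rows $(2\kappa,0,0)$, $(0,B/2,0)$, and $(0,0,2\tau\sigma_i)$ for $i\le m$. Then $W\in\mathcal W_B$.

Instance $i$ has query $\mathbf e_2$ and features $x=(x_1,0,\frac12)$. Its history consists of the two items (4) and $n-2$ zero items. We will choose $\eta\in(0,\kappa]$ and $|x_1|\le3/8$ independently of $\sigma$.

Now $p_\pm=W^\top b_\pm=(\kappa,\pm\eta,\mp\sigma_i\tau)$. By (2), the response $x'$ to any $\tilde x$ satisfies

$$
\tilde x=x'+\frac{q_+p_++q_-p_-}n,\qquad q_\pm\in\partial\phi(t_\pm), \tag{9}
$$

where $t_\pm=\kappa x_1'\pm u$ and $u=\eta x_2'-\sigma_i\tau x_3'$. In particular, $\|x'-\tilde x\|\le4L\kappa/n\le1/8$. The score is $Bx_2'/2$.

**Score margin.** Let $\sigma_i=1$ and $\tilde x=x$. By the intermediate value theorem, some $x_1$ within $1/8$ of $t_0/\kappa$ gives $\kappa x_1'=t_0$. Also $\tau x_3'\ge3\delta$.

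If $\eta x_2'\le\delta$, then $u\le-2\delta$, so $t_+<t_0$ and $t_->t_0+\delta$. The second coordinate of (9) then gives $x_2'=\eta(q_--q_+)/n\ge\eta\omega_0/n$. So in all cases

$$
x_2'\ge\min\{\delta/\eta,\ \eta\omega_0/n\}.
$$

Take $\eta=c\sqrt{\delta/\omega_0}$, which is at most $\kappa$ for small $c$. Then $x_2'\gtrsim\sqrt{\delta\omega(\delta)}$. Changing $\sigma_i$ to $-1$ reflects the set $\{p_+,p_-\}$ in the second coordinate. This reflection fixes $x$, so it negates $x_2'$. The first bound follows.

**Strategic margin.** Take $\eta=\kappa$. Let $\bar q$ be the midpoint of $\phi'_-(t_0)$ and $\phi'_+(t_0+\delta)$, and choose $\bar t\in I$ with $\bar q\in\partial\phi(\bar t)$. Set $x_1=\bar t/\kappa+2\kappa\bar q/n$.

We have $\|p_\pm\|^2=2\kappa^2+\tau^2$ and $p_+^\top p_-=-\tau^2$. Taking the inner product of (9) with $p_\pm$, at $\tilde x=x+r$, gives

$$
(t_\pm-\bar t)+\frac{2\kappa^2}n(q_\pm-\bar q)=p_\pm^\top r\mp\frac{\sigma_i\tau}2-\frac{\tau^2}n(q_\pm-q_\mp).
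$$

The right side is $O(\|r\|+\delta)$. If $t_\pm\notin I$, the two terms on the left have the same sign, and the second has magnitude at least $\kappa^2\omega_0/n$. So there is a constant $c_1>0$, with $c_1\omega_0\le1/8$, such that $\delta,\|r\|\le c_1\omega_0$ forces $t_+,t_-\in I$.

In that case $|u|\le\delta/2$ and $x_3'\ge1/4$, and hence

$$
\sigma_i\kappa x_2'=\sigma_iu+\tau x_3'\ge3\delta/2>0.
$$

Thus $\sigma_is_W\ge c_1\omega_0B/2$ whenever $\delta\le c_1\omega_0$. If instead $\delta>c_1\omega_0$, then $\sqrt{\delta\omega(\delta)}\gtrsim\omega(\delta)$, and the second bound follows from the first and (3). ∎

### A.5 Corollary 1

(a) Here $\omega(\delta)\asymp1$. Apply Theorems 1 and 2 with $\delta$ a small, respectively large, constant multiple of $\gamma^2/B^2$. In Theorem 1, the term $B^2\delta$ is then a small multiple of $\gamma^2\le\gamma$. For $D_s$, let $\delta\to0$ in Theorem 2.

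(b) A differentiable regular loss has a uniformly continuous derivative, so $\omega(\delta)\to0$ and Theorem 1 applies. The converse is in (a).

(c) Substitute $\omega(\delta)\asymp\delta^\beta$ into both theorems.

(d) By (6), responses to $\|x\|\le1$ have norm less than 3. So $f_W$ is unchanged if we replace $\phi$ by a regular loss that has a Lipschitz derivative and agrees with $\phi$ on $[-3B,3B]$. For this loss, Appendix A.4 allows $T=2$ and $B_0=32$, independently of $B$. Hence $D_f=\Theta(\gamma^{-2})$.

By (2), the inverse of the original response map is

$$
x'\mapsto x'+\frac1n\sum_j\phi'(b_j^\top Wx')W^\top b_j.
$$

It is $C_B$-Lipschitz on the open ball of radius 3, for a constant $C_B$ depending on $B$. The projection of the response onto the hyperplane $a^\top Wx'=0$ lies in that ball, at distance $|f_W|/\|W^\top a\|$ from the response. Taking preimages of points just across the hyperplane gives $|s_W|\le C_B|f_W|$. With (3), this yields $D_s=\Theta(\gamma^{-2})$. ∎

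### A.6 Theorem 3

**Upper bound.** A best response is the projection of $x$ onto the cone of the constraints $b_j^\top Wx'\ge0$ that it satisfies. It is therefore the projection $x_J$ of $x$ onto $\{W^\top b_j:j\in J\}^\perp$, for some $J$ indexing at most $d$ independent vectors. There are at most $M=(en/d)^d$ sets $J$, and each $x_J$ is a rational function of $W$ of degree $O(d)$.

The prediction is determined by the signs of the following quantities:

- the Gram determinant of each $J$;
- the scores $b_j^\top Wx_J$ and $a^\top Wx_J$;
- the coordinates of $x_J-x_{J'}$;
- the numbers $\frac12\|x_J-x\|^2-\frac12\|x_{J'}-x\|^2-i/n$, for integers $|i|\le n$.

After clearing denominators, these are $O(nM^2)$ polynomials of degree $O(d)$. Goldberg & Jerrum (1995) show that a class with $p$ real parameters, defined by a Boolean formula in $S$ polynomial sign conditions of degree at most $q$, has VC dimension $O(p\log(qS))$. With $p=\ell d$, this gives the upper bound.

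**Storing the labels.** Put

$$
k=\lfloor d/4\rfloor-1,\qquad p=\lfloor\log_2(n/(4d))\rfloor,\qquad d'=2k+2\le d/2.
$$

We use $d'$ coordinates of $x'$, named $v_1,\dots,v_k,t_0,\dots,t_{k+1}$. The other columns of $W$ are zero, so the user never moves those coordinates and we ignore them.

View the rows of $W$ as linear forms. One row is $(B/2)t_0$, and the query always selects it. Another $d'-1$ rows are $\iota$ times the other named coordinates. The remaining $\ell-d'$ rows are

$$
\iota\sum_{j=1}^k\Theta_{ij}v_j,\qquad\Theta_{ij}\in\{0,\dots,2^{kp}-1\}.
$$

Choose $\iota>0$ so small that $W\in\mathcal W_B$ for all $\Theta$. Any fixed linear combination of these forms is, up to a positive factor, the score of an item of norm at most 1 that does not depend on $\Theta$.

The matrix $\Theta$ holds $(\ell-d')k^2p=\Omega(\ell d^2\log(n/d))$ bits. It suffices to construct, for each bit, an instance whose prediction reads that bit with the required margin.

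**Reading a bit.** Fix $i,j$ and a bit position. Partition the $kp$ positions into blocks $0,\dots,k+1$ of at most $p$ consecutive positions, allowing empty blocks, so that block 0 is the chosen position alone. Let block $r$ start at $\pi_r$ and have length $p_r$, with $\pi_r=0$ if it is empty. There is a unique expansion

$$
\Theta_{ij}=\sum_r2^{\pi_r}N_r,\qquad N_r\in\{0,\dots,2^{p_r}-1\},
$$

and $N_0$ is the chosen bit.

Write $v=v_j$, and let $x$ be the unit vector along this coordinate. For a linear form $\lambda$, the *test* $|\lambda|\le\epsilon v$ consists of two items whose scores are positive multiples of $\epsilon v+\lambda$ and $\epsilon v-\lambda$. When $v>0$, a test contributes no mistake if it passes and exactly one if it fails.

Let $T_r=t_r/\eta_r+v/2$, with scales $\eta_r>0$ chosen below. The history contains these *basic tests*:

1. $|T_r-Nv|\le\epsilon v$, for every $r$ and every $N\in\{0,\dots,2^{p_r}-1\}$;
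2. $|v_{j'}|\le\epsilon v$, for every $j'\ne j$;
3. $\big|\sum_r2^{\pi_r}T_r-\sum_{j'}\Theta_{ij'}v_{j'}\big|\le\epsilon v$.

There are at most $d'2^p\le n/8$ basic tests. We will add at most $n/8$ further tests, and pad the history with zero items. Below, $\epsilon\to0$ with $\ell,d,n$ fixed. All estimates are uniform in $\Theta$, the chosen bit and the starting point.

The *ideal ray* consists of the points with $v>0$, $v_{j'}=0$ for $j'\ne j$, and $t_r=\eta_r(N_r-\frac12)v$. It passes one type 1 test for each $r$, and all tests of types 2 and 3. For $\epsilon<1/2$, no point with $v>0$ passes more.

Conversely, suppose a point with $v>0$ passes that many basic tests. It selects integers $N_r'$ with $|\sum_r2^{\pi_r}N_r'-\Theta_{ij}|=O(\epsilon)$. For small $\epsilon$, integrality and uniqueness force $N'_r=N_r$. Hence

$$
\Big|\frac{t_0}{\eta_0v}-\Big(N_0-\frac12\Big)\Big|\le\epsilon. \tag{10}
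$$

In both cases below, the user starts within $1/8$ of $x$, and some ideal point has objective at most $\frac14+\frac1{34}+o(1)<\frac13$. Reaching $v\le0$ or $v\ge2$ costs at least $\frac12(\frac78)^2>\frac13$. So every best response has $0<v<2$.

**Strategic margin.** Take all $\eta_r=\epsilon^2$, and let $w\in\mathbb R^{d'-1}$ collect the named coordinates other than $v$. Add $\lfloor n/8\rfloor$ tests $|\lambda_h(w)|\le\epsilon v$, where the forms $\lambda_h$ are fixed and any $d'-1$ of them are independent. For small $\epsilon$, the ideal ray passes all of these.

Let the user start at $(\tilde v,\tilde w)$, within $1/8$ of $x$. The ideal point with $v=\tilde v$ has movement cost $\frac12\|\tilde w\|^2+o(1)\le\frac1{128}+o(1)$. A point passing fewer than $d'-1$ added tests makes at least $\lfloor n/8\rfloor-d'\ge n/16$ extra mistakes, so it is not optimal.

Every best response therefore has $w=O(\epsilon)$, and movement cost at least $\frac12\|\tilde w\|^2-o(1)$. It cannot afford even one extra mistake, which costs $1/n$. So (10) holds for every such starting point. The prediction is $2N_0-1$, the strategic distance is at least $1/8$, and the strategic margin is at least $B/16$.

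**Score margin.** Take $\eta_0=1/2$ and $\eta_r=\epsilon^2$ for $r\ge1$. Add $\lfloor n/16\rfloor$ copies of each of the two type 1 tests for block 0. The user starts at $x$.

Both rays $t_0=\pm v/4$ are at squared distance $1/17$ from $x$. So the nearest ideal point has movement cost $\frac1{34}+o(1)$. A point failing both block 0 tests makes more than $n/16$ extra mistakes, so it is not optimal. A point passing one of them has movement cost at least $\frac1{34}-o(1)$.

Every best response therefore makes no extra mistake, satisfies (10), and has movement cost at most $\frac1{34}+o(1)$. It lies within $1/4$ of $x$, so $v\ge3/4$ and

$$
(2N_0-1)\,t_0\ge\tfrac38\big(\tfrac12-\epsilon\big)\ge\tfrac18.
$$

The score margin is at least $B/16$. ∎
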